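# Learning Heuristics for A\*: Sample Complexity by Counting Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of instances needed to learn a heuristic for A\* is governed by the pseudo-dimension of its performance functions. For graphs with $n$ states and uniform edge costs, the main theorem of Futuhi and Sturtevant bounds this dimension by $O(n\log n)$, and their extension to pattern databases (PDBs) with $m$ entries gives $O(m\log n)$. Earlier proofs rely on the enumeration of hyperplane arrangements. We prove both bounds in three short paragraphs that use no external result. Each table entry receives one integer score, and these scores determine every decision of A\*. There are therefore at most $(4mn)^m$ performance functions. We also give short proofs of the accompanying bounds for suboptimality and for ReLU networks, making explicit a hypothesis that one network bound requires.

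## 1 Introduction

A\* (Hart et al., 1968) finds paths in a graph with the help of a *heuristic function*, an estimate of the remaining cost to the goal. When the heuristic is fitted to sample problems, its performance on the sample should predict its performance on new problems. This leads to a counting question: *how many different behaviors can A\* show as its heuristic varies?*

Sakaue and Oki (2022) bounded the pseudo-dimension of A\* by $O(n\log n)$ for polynomially bounded integer costs. Futuhi and Sturtevant (2025) prove this bound for uniform costs as their main theorem (Theorem 1), and sharpen it to $O(m\log n)$ for PDB heuristics (Theorem 2). Both papers cut the space of heuristics by hyperplanes and quote a theorem to count the pieces. The first counts the faces of all dimensions of a general arrangement, then solves an inequality for the sample size. The second invokes the region count of the Shi arrangement.

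We replace this machinery with one observation. Regard the comparisons that A\* might make as games between table entries, and record only the total score of each entry. When the table changes, consider the entries involved in a game whose result changed. The one whose value increased most must have gained score. Equal scores therefore force equal results, and it remains only to count integer vectors in a box. This argument treats ties and PDBs without separate cases and gives explicit constants.

We then turn to the other bounds of Futuhi and Sturtevant. For inadmissibility functions, a pigeonhole argument improves $O(n\log n)$ to $n$. For ReLU networks, a single recurrence covers both fixed and varying goals. The proof of the main theorem is independent of these two parts.

## 2 Background

Let $G=(V,E)$ be a directed graph with $n\ge2$ states and positive edge costs $c$. An instance $x\in\Pi$ specifies a start state from which the state $goal$ is reachable. We write $h^*(v)$ for the distance from $v$ to $goal$, $[m]$ for $\{1,\dots,m\}$, and $\log$ for the base-2 logarithm. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$.

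**A\* Algorithm.** Initially OPEN contains only the start state, with $g$-cost $0$. Each iteration selects a state $v\in$ OPEN minimizing $f(v)=g(v)+h(v)$, with ties resolved by a fixed order on $V$. If $v=goal$, the path given by the parent pointers is returned. Otherwise $v$ moves to CLOSED. Each child $v'$ that is new or has $g(v')>g(v)+c(v,v')$ then receives the cost $g(v)+c(v,v')$ and the parent $v$, and is placed in OPEN. If $v'$ was in CLOSED, it leaves that list and is said to be *reopened*. The *trace* of a run is its sequence of lists and parent pointers.

**Abstraction-Based Heuristics.** A PDB (Culberson and Schaeffer, 1998) uses a fixed map $\phi:V\to[m]$, where $m\le n$. A table $h\in\mathbb R^m$ defines the heuristic $h(v)=h_{\phi(v)}$. We allow all real tables. Unrestricted heuristics are the case in which $m=n$ and $\phi$ is a bijection.

**Preliminaries for Sample Complexity Analysis.** A class $\mathcal H$ of real functions *shatters* $x_1,\dots,x_N$ if there are targets $z_1,\dots,z_N$ such that every subset of $[N]$ equals $\{i:u(x_i)\ge z_i\}$ for some $u\in\mathcal H$. The *pseudo-dimension* $\operatorname{Pdim}(\mathcal H)$ is the largest such $N$. Different subsets need different functions, so

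$$\operatorname{Pdim}(\mathcal H)\le\log|\mathcal H|. \tag{1}$$

**Performance measure.** As in both earlier papers, the performance $u_h(x)\in[0,H]$ is an arbitrary fixed function of $x$ and of the trace of A\* on $x$ with heuristic $h$. We study the set of functions $\mathcal U=\{u_h:h\in\mathbb R^m\}$. Proofs and a fuller account of earlier work appear in the appendix.

## 3 Sample Complexity Analysis

**Assumption 1.** Every edge has the same cost $c_0>0$.

Under this assumption, A\* compares two table entries only after shifting one by a multiple of $c_0$. For $a,b\in[m]$ and integers $k$ with $|k|<n$, define the *comparison* $s_h$ and the *score* $r_h$ by

$$s_h(a,b,k)=\operatorname{sgn}(h_a-h_b-kc_0),\qquad r_h(a)=\sum_{b\in[m]}\ \sum_{|k|<n}s_h(a,b,k).$$

Summing the comparisons loses no information.

**Lemma 1.** *Under Assumption 1, if $r_h=r_{h'}$, then A\* has the same trace with $h$ and with $h'$ on every instance.*

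The main theorem follows by counting score vectors.

**Theorem 1.** *Under Assumption 1, $|\mathcal U|\le(4mn)^m$, and hence*

$$\operatorname{Pdim}(\mathcal U)\le m\log(4mn).$$

*In particular, $\operatorname{Pdim}(\mathcal U)=O(n\log n)$ for unrestricted heuristics and $\operatorname{Pdim}(\mathcal U)=O(m\log n)$ for PDB heuristics.*

Since $\mathcal U$ is finite, Hoeffding's inequality and a union bound already give generalization. With probability at least $1-\delta$ over $N$ independent instances from a distribution $\mathcal D$, every $h$ satisfies

$$\Bigl|\frac1N\sum_{i=1}^Nu_h(x_i)-\mathbb E_{x\sim\mathcal D}[u_h(x)]\Bigr|\le H\sqrt{\frac{m\ln(4mn)+\ln(2/\delta)}{2N}}.$$

**Remarks on the scope of the bound.** If an instance consists of nothing but a start state, then $\operatorname{Pdim}(\mathcal U)\le|\Pi|\le n$ trivially. That shortcut does not give the PDB bound, and we do not use it. Our proof allows any $\Pi$, even one in which the edges and the goal vary. For integer costs in $\{0,\dots,C\}$ with $C\ge1$, taking $c_0=1$ and $|k|<Cn$ gives $m\log(4Cmn)$ by the same proof. This includes the integer-cost theorem of Sakaue and Oki.

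### 3.1 Upper bounds on the expected suboptimality

In this subsection, edge costs are arbitrary positive numbers. Let $C_h(x)$ be the cost of the returned path. For each instance, fix an optimal path $P_{\rm opt}(x)$, of cost $C^*(x)$, and define

$$\Psi_h(x)=\max_{v\in P_{\rm opt}(x)}\,[h(v)-h^*(v)],\qquad \hat{\mathcal U}=\{\Psi_h:h\in\mathbb R^m\}.$$

**Theorem 2.** *If $h(goal)=0$, then A\* with reopening satisfies $C_h(x)-C^*(x)\le\Psi_h(x)$. Moreover, $\operatorname{Pdim}(\hat{\mathcal U})\le m$.*

The first statement is Theorem 3 of Futuhi and Sturtevant. The second removes the logarithm from the dimension bound in their Theorem 4, on which their guarantee for expected suboptimality rests.

### 3.2 Sample Complexity using Neural Networks

Consider a network with $L\ge1$ hidden ReLU layers, $U$ hidden units, $\ell$ outputs and parameters $\mathbf w\in\mathbb R^W$. Each output represents a fixed heuristic value. To evaluate state $v$ in instance $x$, the network receives a feature vector $Rep(x,v)$ and predicts the class of its first largest output. A final softmax does not affect this prediction. The goal may depend on $x$, and now $\mathcal U=\{u_{\mathbf w}:\mathbf w\in\mathbb R^W\}$.

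**Assumption 2.** For each $x$, there is a set of at most $B$ inputs, independent of $\mathbf w$, whose predicted classes determine $u_{\mathbf w}(x)$.

**Theorem 3.** *Under Assumption 2, $\operatorname{Pdim}(\mathcal U)=O\bigl(LW\log(U+\ell)+W\log B\bigr)$.*

**Instance-dependent framework.** Assumption 2 always holds with $B=n$. It holds with $B=m$ when $Rep(x,v)$ depends on $v$ only through $\phi(v)$. These two choices imply both goal-dependent bounds in Theorem 7 of Futuhi and Sturtevant.

Their Theorem 6 follows by taking $B$ to be the number of states representing an instance, provided that the heuristic values on those states determine performance. Their proof also uses this condition, and it cannot be dropped. If one counts only the states met by a search guided by $h^*$, while the learned search may leave that set, then the bound is false (Appendix D).

## 4 Conclusion and Future Work

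On a graph with uniform costs, $m$ integers of $O(\log n)$ bits describe the behavior of A\* on all instances at once. The main sample complexity bound follows directly from this fact. Our network bound still uses a theorem of real algebraic geometry, and it would be interesting to find an equally elementary argument there.

# Appendix

## A Related Work

The closest earlier proof of the main bound is that of Sakaue and Oki (2022). We keep their observation that the order of all possible $f$-costs determines the trace. What changes is the counting step, which we prove in full.

The idea of identifying a sign pattern by a few integer sums is due to Chow (1961), who used it for Boolean threshold functions. Our scores are analogues of Chow parameters. The first half of Lemma 1 also extends the familiar fact that a transitive tournament is determined by its scores. The hyperplanes $h_a-h_b=kc_0$ form an extended Catalan arrangement, whose regions have been counted exactly (see Bernardi, 2016). A related encoding of regions by integer vectors is the Pak–Stanley labeling (Stanley, 1996; Duarte and Guedes de Oliveira, 2019; Bernardi and Goregaokar, 2026). We claim no novelty for such encodings in general. Our contribution is their use for A\*, where an injection into a box suffices and has a very short proof that includes ties.

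The suboptimality inequality follows from the classical open-node argument of Hart et al. (1968). Bounds of this kind for overestimating heuristics go back to Harris (1974).

For networks, Futuhi and Sturtevant (2025) build on Cheng et al. (2024) and on the layer-by-layer count of Bartlett et al. (1998). Cheng and Basu (2025) apply that count to policies evaluated many times during a search. With $B$ inputs per instance, it gives $LW\log B$ in place of $W\log B$. To obtain the smaller term, we combine the layer recursion with the perturbation and component-counting method of Warren (1968), as developed by Karpinski and Macintyre (1997) and Anthony and Bartlett (1999, Chapter 7).

## B Proofs for Heuristic Functions in $\mathbb R^m$

**Proof of Lemma 1.** *Scores determine comparisons.* Call an entry $a$ *affected* if $s_h(a,b,k)\ne s_{h'}(a,b,k)$ for some $b,k$. Suppose that some entry is affected, and choose an affected $a$ maximizing $h'_a-h_a$. Whenever the comparison $(a,b,k)$ changes, $b$ is affected too, because $s(b,a,-k)=-s(a,b,k)$. The choice of $a$ then gives $h'_a-h'_b\ge h_a-h_b$, so the change is an increase. Thus $r_{h'}(a)>r_h(a)$, a contradiction. Hence $s_h=s_{h'}$.

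*Comparisons determine the trace.* By induction, each stored $g$-cost is the cost of a walk from the start whose prefix costs were stored, in order, at their endpoints. Successive costs stored at one state strictly decrease, so this walk repeats no state. Every $g$-cost therefore lies in $\{0,c_0,\dots,(n-1)c_0\}$. If $g(v)=ic_0$ and $g(v')=jc_0$, then

$$\operatorname{sgn}\bigl(f(v)-f(v')\bigr)=s_h\bigl(\phi(v),\phi(v'),j-i\bigr).$$

A\* uses $h$ only through these signs, and its tie-breaking order is fixed. So the two runs agree at every iteration. ∎

**Proof of Theorem 1.** Each of the $m$ scores is an integer of absolute value less than $2mn$, so there are at most $(4mn)^m$ score vectors. By Lemma 1, the score vector determines $u_h$. Now apply (1). ∎

## C Suboptimality of A\* with reopenings

**Proof of Theorem 2.** Consider the moment at which $goal$ is selected. Let $v$ be the first state on $P_{\rm opt}(x)$ that is not in CLOSED with optimal $g$-cost. It exists because $goal$ is never closed. Either $v$ is the start state, or its predecessor is closed with optimal $g$-cost. In the second case the predecessor was expanded with that cost, since any decrease reopens a state. In both cases $v$ has been generated with the optimal cost $g(v)=C^*(x)-h^*(v)$, so it must lie in OPEN.

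The $g$-cost of a state is always at least that of its parent plus the connecting edge cost. Therefore

$$C_h(x)\le g(goal)=f(goal)\le f(v)=C^*(x)+h(v)-h^*(v)\le C^*(x)+\Psi_h(x).$$

For the second statement, let $x_1,\dots,x_N$ be shattered with targets $z_1,\dots,z_N$. For each $i$, choose a table $h^i$ that reaches the target on $x_i$ alone, and let $v_i$ attain the maximum in $\Psi_{h^i}(x_i)$. If $N>m$, then $\phi(v_i)=\phi(v_j)=a$ for some $i\ne j$. By symmetry, assume $h^i_a\ge h^j_a$. Then

$$\Psi_{h^i}(x_j)\ge h^i_a-h^*(v_j)\ge h^j_a-h^*(v_j)\ge z_j,$$

contrary to the choice of $h^i$. ∎

## D Proofs for neural networks

We use one external theorem.

**Proposition 1** (Milnor, 1964, Theorem 2). *The common zero set of real polynomials of degree at most $d$ in $W$ variables, where $d\ge1$, has at most $d(2d-1)^{W-1}\le(2d)^W$ connected components.*

Let $y_1,\dots,y_\ell$ be the network outputs. Treat the differences $y_j-y_i$, for $i<j$, as the pre-activations of layer $L+1$. Knowing which of them are positive determines the prediction. The network now has $Q=U+\binom\ell2$ units.

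On a fixed set of inputs, the *$d$-pattern* of $\mathbf w$ has one entry for each input and each unit in the first $d$ layers. The entry is $+1$ if the pre-activation is positive and $-1$ otherwise. Let $F_d(M)$ be the largest number of $d$-patterns on a set of at most $M$ inputs, with $F_0(M)=1$.

**Lemma 2.** *For $M\ge W$ and $1\le d\le L+1$,*

$$F_d(M)\le\Bigl(\frac{4edQM}{W}\Bigr)^W F_{d-1}(W).$$

**Proof.** Fix the inputs, and let $j$ range over the at most $MQ$ positions of a pattern. For each realized pattern $\sigma$, choose parameters $\mathbf w_\sigma$ realizing it. Let $p_j^\sigma(\mathbf w)$ be the pre-activation at position $j$ when each earlier ReLU is replaced by the identity or by zero, as $\sigma$ prescribes. This is a polynomial of degree at most $d$. It depends only on the entries of $\sigma$ for earlier layers on the same input, and it equals the true pre-activation at $\mathbf w_\sigma$.

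*Perturbing the thresholds.* Choose numbers $\varepsilon_j>0$ so small that, for every $\sigma$, the closed set

$$C_\sigma=\{\mathbf w:\ \sigma_j\,(p_j^\sigma(\mathbf w)-\varepsilon_j)\ge0\text{ for all }j\}$$

contains $\mathbf w_\sigma$. We may also require that, for every $\sigma$, no $W+1$ of the equations $p_j^\sigma=\varepsilon_j$ have a common solution. Indeed, a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has an image of measure zero, so only finitely many null sets of vectors $\varepsilon$ are excluded.

*Encoding a pattern.* Pick a point of $C_\sigma$ at which the set $S$ of tight constraints is as large as possible. Then $|S|\le W$. Let $Z$ be the connected component containing this point in

$$\{\mathbf w:\ p_j^\sigma(\mathbf w)=\varepsilon_j\text{ for all }j\in S\}.$$

By maximality of $S$, all constraints outside $S$ are strict throughout $Z\cap C_\sigma$. This nonempty set is thus both open and closed in $Z$, so it equals $Z$. For each $j\notin S$, the entry $\sigma_j$ is therefore the sign of $p_j^\sigma-\varepsilon_j$ on $Z$. Since $p_j^\sigma$ depends only on earlier layers, we can recover $\sigma$ layer by layer from $(S,\sigma|_S,Z)$.

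*Counting the codes.* The pair $(S,\sigma|_S)$ has at most $\sum_{i\le W}\binom{MQ}{i}2^i\le(2eMQ/W)^W$ values. Given $S$, the polynomials $(p_j^\sigma)_{j\in S}$ are determined by the $(d-1)$-pattern of $\mathbf w_\sigma$ on the at most $W$ inputs occurring in $S$. This leaves at most $F_{d-1}(W)$ systems of equations. By Proposition 1, each system gives at most $(2d)^W$ choices of $Z$. Multiplying the three counts proves the lemma. ∎

**Proof of Theorem 3.** Put $K=4e(L+1)Q$. Iterating Lemma 2 gives $F_{L+1}(M)\le(M/W)^WK^{(L+1)W}$ for $M\ge W$. If $N\ge W$ instances are shattered, then Assumption 2 gives $2^N\le F_{L+1}(NB)$. With $t=N/W$, this implies

$$t\le\log t+\log B+(L+1)\log K.$$

Since $\log t\le t/2+1$, we obtain

$$N\le2(L+1)W\log K+2W\log(2B),$$

which also holds when $N<W$. Finally, $L\le U$ gives $\log K=O(\log(U+\ell))$. ∎

**Why Assumption 2 is needed.** Take unit-cost edges $v_i\to p\to goal$ and $v_i\to q\to t_j\to goal$, for $i\in[N]$ and $1\le j<2^N$. The start states are the $v_i$, and $goal$ loses all ties. From any start, A\* guided by $h^*$ generates only four states.

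Give $t_j$ the scalar feature $z=j$, and give every other state the feature $z=0$. Use a network with one hidden unit and outputs $(0,\operatorname{ReLU}(z-\theta))$, representing the heuristic values $0$ and $1$. For an integer $0\le\theta<2^N$, the heuristic is $1$ on the states $t_j$ with $j>\theta$ and $0$ elsewhere. A\* then expands exactly $\theta$ of the states $t_j$.

Define the performance from $v_i$ to be the $i$-th binary digit of the number of expanded states $t_j$. As $\theta$ varies, all $N$ instances are shattered. Hence no bound can depend only on the network size and the number of states met under $h^*$.
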